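# Tight Monte Carlo Comparison Bounds for Batched Minimum Paths with Word-Sized Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Minimum Path structure stores weights on a rooted tree. An update adds a number to every weight on a path to the root, and a query asks for the minimum on such a path. Geissmann and Gianinazzi parallelized minimum cuts by executing these operations in batches. We determine how many comparisons a batch needs.

Consider $k$ operations on $n$ vertices, with $n\le k\le n^{O(1)}$ and integer inputs of $O(\log n)$ bits. A Monte Carlo linear decision tree that names a lightest vertex for every query needs $\Omega(k\log\log n)$ comparisons, and $O(k\log\log n)$ comparisons in $O(\log^2 n)$ rounds suffice. The best previous upper bound was $O(k\log n)$. Our upper bound counts comparisons only, not the computation that selects them.

The lower bound holds on a list, even when the vertices of all operations are fixed in advance. For real inputs, it implies that algorithms based on arithmetic and comparisons need $\Omega(k\log\log n)$ work.

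## 1 Introduction

Knowing a sequence of operations in advance can make it much cheaper to execute. Geissmann and Gianinazzi [6] used this to obtain the first minimum cut algorithm with near-linear work and poly-logarithmic depth. Their main tool executes a whole *batch* of path updates and path minimum queries at once. Anderson and Blelloch [1] later reduced its work to a logarithm per operation, the cost of sequential dynamic trees [14].

We ask how much further a batch can be improved. Two special cases suggest different answers. Without updates, a batch of path minimum queries takes a linear number of comparisons [11]. If operations may depend on the vertices that earlier queries returned, they can sort, and a logarithm per operation is necessary. We show that a batch with word-sized weights lies strictly in between, at $\Theta(\log\log n)$ comparisons per operation.

Each bound has one main obstacle. For the lower bound, the usual reduction from sorting is unavailable, because a fixed batch has too few possible outcomes. Instead, we overlay many copies of a small gadget so that they share their updates. Most of the shared increments are then compared with poly-logarithmically many others.

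For the upper bound, having few outcomes is not enough, because an algorithm must also tell them apart. The comparisons of the standard algorithm are largely predictable, but checking the predictions one by one saves nothing. We use random combinations that test many predictions at once.

### 1.1 Preliminaries

#### 1.1.1 Minimum Path

Let $T$ be a rooted tree with $n$ weighted vertices. We write $u^\downarrow$ for the set of descendants of $u$, including $u$. There are two operations:

- AddPath$(v,x)$ adds the *increment* $x$ to each weight on the path from $v$ to the root.
- MinPath$(v)$ asks for the minimum weight on that path. A vertex that attains it is a *witness*.

If $T$ is a path rooted at one end, we call it a *list* and call the operations AddPrefix and MinPrefix.

We split a batch into two parts. Its *schedule* consists of $T$ and of the type and vertex $v(i)$ of each operation $i=1,\dots,k$. We assume $k\ge n$. Its *input* is the vector of the at most $2k$ initial weights and increments. The weight of $u$ after $t$ operations is a linear form in the input:

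$$w_t(u)=w_0(u)+\sum_{\text{updates } i\le t,\ v(i)\in u^\downarrow}x(i).$$

Logarithms are binary.

#### 1.1.2 Model of Computation

A *decision tree* is built for a fixed schedule. It makes *tests*, which are arbitrary functions of the input with at most three values, and outputs a witness for every query. A *comparison* is a test of the sign of an affine function. A *linear* decision tree makes only comparisons. A *round* is a set of comparisons that are all chosen before any of their outcomes is seen.

An *arithmetic algorithm* keeps real numbers in registers and applies $+,-,\times,\div$ to them, with arbitrary real constants. These numbers affect its control flow and memory addresses only through sign tests. It outputs the minimum weights and need not output witnesses. Its work, sequential or parallel, is at least its number of sign tests.

#### 1.1.3 Randomization

All algorithms may be randomized. A Monte Carlo algorithm errs with probability at most $k^{-c}$ on each input, for any chosen constant $c$. Our lower bounds hold even for constant error probability.

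### 1.2 Related Work

#### 1.2.1 Minimum Paths and Minimum Cuts

The algorithm of [6] executes a batch with $O(k\log n\log k)$ work and $O(\log n\log k)$ depth. The algorithm of [1] takes $O(k\log k)$ work at the same depth. Recent preprints find a minimum cut [7], and a smallest cut that crosses at most two edges of a given tree [15], in linear time. Our lower bound concerns general batches, and it shows that they are harder than the cut problems for which they were introduced.

#### 1.2.2 Lower Bounds

The logarithmic lower bound for prefix sums [13] counts memory accesses and requires each query to be answered online. The closest offline result is by Chazelle [3]: summing $n$ weighted points over $n$ rectangles in the plane takes $\Omega(n\log\log n)$ additions and subtractions. His spectral argument does not allow unrestricted multiplication by constants. Neither result bounds the number of comparisons, since sums can be computed without any.

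Our last counting step uses the entropy of the orientation that a random order induces on a graph. This is the kind of bound that underlies local sorting [8].

#### 1.2.3 Linear Decision Trees

Fredman [5] showed that the information bound for identifying a permutation from a known family is attained up to a linear term. For general linear tests, Hopkins et al. [10] locate a point among $Q$ hyperplanes in dimension $d$ with $O(d\log^2 d\log Q)$ comparisons and constant error. Here $d=\Theta(k)$, so this does not improve on $O(k\log n)$.

Our upper bound uses three known ideas: subsampling a range tree [2], eliminating hypotheses [12], and separating vectors by random hyperplanes [9].

### 1.3 Our Contributions

Our first result is a lower bound that allows arbitrary tests.

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for all large $n$ and all $k\ge n$. There are a schedule of $k$ operations on a list of $n$ vertices and a distribution of integer inputs in $[-n,n]$ on which every decision tree with at most $c_0k\log\log n$ tests succeeds with probability $o(1)$. Every query in the schedule covers the whole list.*

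**Corollary 2.** *Suppose that an arithmetic algorithm is correct with probability at least $2/3$ on every real input for this schedule. Then its worst-case expected work is $\Omega(k\log\log n)$.*

Our second result matches Theorem 1 on every tree when $k\le n^{O(1)}$.

**Theorem 3.** *Let $k\ge n$ and $k\le U\le 2^{\log^{O(1)}k}$. For every schedule, there is a Monte Carlo linear decision tree that finds all witnesses on integer inputs in $[-U,U]$. It makes $O(k\log\log k)$ comparisons in $O(\log k\log U)$ rounds.*

Table 1 places these bounds among the earlier ones.

| Setting | Comparisons | Rounds |
|---|---|---|
| No updates [11] | $\Theta(n)$ | |
| Adaptive operations (sorting, [14]) | $\Theta(n\log n)$ | |
| Batch [6] | $O(n\log^2 n)$ | $O(\log^2 n)$ |
| Batch [1] | $O(n\log n)$ | $O(\log^2 n)$ |
| *Batch, this paper (Monte Carlo)* | $\Theta(n\log\log n)$ | $O(\log^2 n)$ |

**Table 1.** Finding witnesses for $k=\Theta(n)$ operations with $O(\log n)$-bit inputs. The bounds of [1, 6] also hold for work and depth. Our upper bound is on comparisons and rounds only.

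## 2 Background

### 2.1 Range Additions

Two AddPrefix operations with opposite increments add a number to an arbitrary interval of a list. We call this a *range addition*.

### 2.2 The Reference Algorithm

Our upper bound simulates the following variant of the bottom-up algorithm of [6].

First remove ties. Multiply the input by $n$ and add a distinct number from $\{0,\dots,n-1\}$ to each initial weight. At any time, the weights are now distinct integers. Witnesses for the new input are witnesses for the old one, and comparisons on the new input are comparisons on the old one.

Order the vertices by a preorder that visits a child with the largest subtree first. Each set $u^\downarrow$ is then an interval, and each path to the root is a union of $O(\log n)$ intervals [14]. Build a balanced tree of degree at most $\lceil\log k\rceil$ over this order, with height $O(\log k/\log\log k)$. We identify its nodes with intervals of vertices.

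To *refresh* a node at time $t$, compare the lightest vertices of all pairs of its children at that time. We refresh every inner node at time $0$. After an update, we refresh the $O(\log^2 k)$ nodes that contain both updated and unchanged vertices. Every other node keeps its lightest vertex. A query path is a disjoint union of $O(\log^3 k)$ nodes, and we compare the lightest vertices of all pairs of them.

The refreshes of all nodes of one height, over all times, form one *stage*. The queries form the last stage. We repeat comparisons if necessary, so that every nonempty stage has at least $k$ of them.

**Observation 4.** *The reference algorithm makes $N=k\log^{O(1)}k$ comparisons in $O(\log k/\log\log k)$ stages.*

*(a) Comparison $i$ tests a nonzero integer $\Delta_i$, given by a linear form that is determined by the outcomes of the earlier stages.*

*(b) Its winner is the unique minimizer of $w_{t_i}$ over a set $S_i$, where $t_i$ and $S_i$ depend only on the schedule.*

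## 3 A Hard Batch

This section proves Theorem 1. We build a gadget with many updates but few vertices and queries. We then arrange increments in a $d$-dimensional array and run the gadget on every axis-parallel line. Each increment takes part in $d$ runs but costs only one operation.

Let $h\ge32$ be a power of two, and put

$$d=h^2,\qquad W=h2^h,\qquad B=2hW,\qquad \Gamma=2^dB.$$

### 3.1 The Gadget

The gadget is a list of $2^h$ vertices of initial weight $0$. We view them as the leaves of a complete binary tree whose inner nodes have depths $0,\dots,h-1$. An update *at* an inner node is an AddPrefix that ends at the last leaf of the node's left subtree.

The gadget runs for *ticks* $0,\dots,W-1$. A *switch* $z$ consists of an inner node, of depth $j$ say, and an interval of ticks $[q2^j,(q+1)2^j)$ for an integer $q$. The switch is *current* during this interval. Its *exponent* is

$$e(z)=(h-1-j)h^2+(q\bmod h^2).$$

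There are $W$ switches of each depth. Let $Z$ be the set of all $hW$ switches. The operations are as follows.

1. At its first tick, each switch $z$ makes two *shared updates*, named $(z,0)$ and $(z,1)$, at its node. Let $\sigma(z)$ be the sum of their increments.
2. If $q$ is a positive multiple of $h^2$, these two updates are preceded by a *reset*. This is an update at the same node that cancels the sum of all earlier updates there.
3. Each tick divisible by $h$ ends with a query on the whole list.

There are $B$ shared updates, and the last operation is one of them. The numbers of vertices, resets and queries are each at most $2^h=B/(2d)$.

The *walk* of a query starts at the root of the binary tree. At each inner node, it moves right if the current switch has $\sigma(z)>0$, and left otherwise.

**Lemma 5.** *Suppose that for some $\kappa>0$, all switches satisfy $\kappa\Gamma^{e(z)}\le|\sigma(z)|\le2^d\kappa\Gamma^{e(z)}$. Then the walk of each query ends at its unique witness.*

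*Proof.* Let $u$ be a leaf to the left of a leaf $u'$, and let $z$ be the current switch of their lowest common ancestor. The difference $w(u)-w(u')$ sums the increments at this ancestor and at some of its proper descendants.

After cancellation by resets, the difference equals $\sigma(z)$ plus fewer than $B$ terms $\sigma(z')$. Each such $z'$ is deeper than $z$, or precedes $z$ at the same node with no reset in between. In both cases $e(z')<e(z)$. These terms have total magnitude less than $B2^d\kappa\Gamma^{e(z)-1}\le|\sigma(z)|$, so the difference has the sign of $\sigma(z)$. Hence the end of the walk is lighter than every other leaf. ∎

A switch is *read* if some walk uses it. Whether this happens depends only on the signs of switches of smaller depth. The witnesses reveal which switches are read and what their signs are.

**Lemma 6.** *If the signs are independent and uniform, then a uniformly random switch is read with probability $\bar p\ge1/(3h)$.*

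*Proof.* Fix a switch of depth $j\ge\log h$, and let $Y$ count the walks that use it. Its interval contains $2^j/h$ queries, and each reaches its node with probability $2^{-j}$. Thus $\mathbb EY=1/h$.

Consider two of these queries whose smallest common aligned dyadic interval of ticks has length $2^a$. On the way to the node, they meet different switches exactly at the depths below $a$. So both arrive with probability $2^{-j-a}$. Each query has $2^{a-1}/h$ such partners for every $a$ with $\log h<a\le j$. Therefore

$$\mathbb EY^2\le\Big(1+\frac{j}{2h}\Big)\mathbb EY\le\frac3{2h},\qquad \Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac2{3h}.$$

At least half of the switches have depth at least $\log h$. ∎

### 3.2 Sharing the Updates

Number the shared updates $1,\dots,B$ by time, and consider an integer array $X$ indexed by $[B]^d$. A *line* in direction $\ell$ fixes all coordinates except the $\ell$-th. To *run the gadget on a line* is to use its $B$ entries as the shared increments.

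**Lemma 7.** *There is a schedule with at most $2B^d$ vertices and $6B^d$ operations, on a list and with all queries covering the whole list, that has the following property. For every array $X$, there is an integer input of magnitude at most $B^{O(d)}\max(1,\|X\|_\infty)$ whose witnesses are exactly those of the gadget runs on all lines of $X$.*

*Proof.* **The list.** For $1\le\ell\le d$ and $\alpha\in[B]^{\ell-1}$, we define a contiguous *block* $\alpha$ of level $\ell$. It contains $2^h$ *own vertices*, which represent the vertices of the gadget, and $B$ *slots*. Slot $i$ lies between the own vertex at which shared update $i$ ends and the next own vertex.

For $\ell<d$, slot $i$ holds the block $(\alpha,i)$. For $\ell=d$, it holds a single vertex $u_{(\alpha,i)}$. The list is the block of level $1$. There are at most $2B^{d-1}$ blocks, so the list has at most $2B^d$ vertices.

**The shared updates.** For each $\mathbf i=(i_1,\dots,i_d)$, perform AddPrefix$(u_{\mathbf i},X(\mathbf i))$. Order these updates so that $i_1$ changes fastest and $i_d$ slowest.

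Fix a block $\alpha$ of level $\ell$. If $\alpha$ is not a prefix of $\mathbf i$, then $u_{\mathbf i}$ lies outside the block, and the update shifts all its own vertices equally. Otherwise the update acts on them as shared update $i_\ell$ of the gadget. The updates with prefix $\alpha$ arrive in consecutive groups, one for each line in direction $\ell$ with that prefix. Within a group, $i_\ell$ increases from $1$ to $B$.

**The other operations.** Let $K=6B^{d+1}\max(1,\|X\|_\infty)$. Own vertices of level $\ell$ start with weight $\ell K$, and the vertices $u_{\mathbf i}$ start with weight $(d+1)K$. For each line of each block, we insert the following operations. They keep their order in the gadget and are placed just before the line's next shared update.

- At the start of the line, restore the initial weight of each own vertex by a range addition on that vertex alone.
- For a reset, make a range addition from the start of the block to the appropriate own vertex.
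- For a query, subtract $(d+1)K$ from the block, query the whole list, and add $(d+1)K$ back.

Each of these range additions shifts the own vertices of any other block equally, possibly by zero. Thus the own vertices of every block follow its gadget run, up to a common shift.

There are at most $2B^d$ shared updates and resets in total, each of magnitude at most $B\|X\|_\infty$. Apart from the temporary subtractions, every weight therefore stays within $K/3$ of its initial value. During a query of block $\alpha$, its own vertices are negative and the vertices outside it are positive. The vertices in its slots have larger offsets and are heavier than all its own vertices. So the query has the same witnesses as in the gadget.

Each of the $dB^{d-1}$ lines adds at most $9\cdot2^h=9B/(2d)$ operations. All input numbers have magnitude at most $(d+1)K$. ∎

### 3.3 Choosing the Increments

An array index is a pair $(\mathbf z,\varepsilon)$ with $\mathbf z\in Z^d$ and $\varepsilon\in\{0,1\}^d$. We call $\mathbf z$ a *cube* and $\varepsilon$ one of its *corners*. For each cube independently, choose a uniformly random bijection $y_{\mathbf z}:\{0,1\}^d\to[2^d]$, and set

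$$X(\mathbf z,\varepsilon)=y_{\mathbf z}(\varepsilon)\prod_{\ell=1}^d(-1)^{\varepsilon_\ell}\,\Gamma^{e(z_\ell)}.$$

On a line in direction $\ell$, the two updates of a switch $z_\ell$ form an edge $\{\varepsilon,\varepsilon'\}$ of a cube $\mathbf z$, where $\varepsilon_\ell=0$. Their sum is

$$\sigma(z_\ell)=\pm\kappa\,\Gamma^{e(z_\ell)}\big(y_{\mathbf z}(\varepsilon)-y_{\mathbf z}(\varepsilon')\big),$$

where the factor $\pm\kappa$ depends only on the line. So Lemma 5 applies on every line. Different switches of a line lie in different cubes, so Lemma 6 applies too.

Call a cube edge *read* if its switch is read on its line. Let $\Pi$ be the sequence of all witnesses. It determines the read edges and, for each of them, the endpoint with the larger $y$-value.

**Lemma 8.** *The entropy of $\Pi$ is at least $\frac14B^d\log(h/12)$.*

*Proof.* Order the cubes by the sum of the depths of their coordinates. Whether an edge of $\mathbf z$ in direction $\ell$ is read depends only on cubes obtained by replacing $z_\ell$ with a switch of smaller depth. These cubes come earlier.

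Let $O_{\mathbf z}$ record the read edges of $\mathbf z$ and their larger endpoints. It is a function of $\Pi$. It is also a function of the $y$-values of $\mathbf z$ and the earlier cubes. The chain rule gives

$$\mathrm H(\Pi)\ge\sum_{\mathbf z}\mathrm H\big(O_{\mathbf z}\mid y_{\mathbf z'}\text{ for all earlier }\mathbf z'\big).$$

Under this conditioning, the read edges of $\mathbf z$ are fixed and $y_{\mathbf z}$ is uniform. Let $\delta(\mathbf z,\varepsilon)$ count the read edges at a corner. Generate $y_{\mathbf z}$ by ranking independent uniform reals in $[0,1]$, and condition also on the reals at the corners of even parity.

For an odd corner, its $\delta$ neighbors along read edges cut $[0,1]$ into $\delta+1$ gaps, and $O_{\mathbf z}$ identifies the gap that contains the corner's own real. These choices are conditionally independent across odd corners. Averaged over all the reals, the chosen gap has length $2/(\delta+2)$. By Jensen's inequality, the corner contributes conditional entropy at least $\log(1+\delta/2)$. Exchanging the parities and averaging, we get

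$$\mathrm H(\Pi)\ge\frac12\sum_{\mathbf z,\varepsilon}\mathbb E\log\big(1+\delta(\mathbf z,\varepsilon)/2\big).$$

The $d$ edges at a fixed corner are read independently, because they depend on disjoint sets of cubes. The probability for direction $\ell$ depends only on $z_\ell$. For a uniformly random index, $\delta$ is therefore binomial with mean $d\bar p\ge h/3>8$. By Chebyshev's inequality, $\delta\ge h/6$ with probability at least $1/2$. There are $B^d$ indices, and the bound follows. ∎

### 3.4 Completing the Lower Bound

*Proof of Theorem 1.* Let $h$ be the largest power of two that is at most $(\log n)^{1/8}$. Then $B^d=2^{O(h^3)}$ and $\|X\|_\infty\le2^d\Gamma^{dh^3}=2^{O(h^7)}$. So the size of the schedule in Lemma 7 and all its input numbers are $n^{o(1)}$.

Extend the list to $n$ vertices of which the new ones have weight $0$. They are never witnesses, since all queried minima are negative. Execute $m=\lfloor k/(12B^d)\rfloor$ independent copies of the batch, and undo all updates after each copy. Pad the schedule to length $k$ with zero increments.

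Put $H=\mathrm H(\Pi)$. For one copy, the negative logarithm of the probability of the observed witnesses has mean $H\ge B^d/4$. It is at most $dB^d$, because there are at most $2^{dB^d}$ equally likely choices of the bijections. Apply Chebyshev's inequality to the $m$ copies. The witness sequences of probability greater than $2^{-mH/2}$ have total probability at most $64d^2/m=o(1)$.

A deterministic tree with at most $mH/4$ tests has at most $3^{mH/4}$ outputs. Its success probability is at most

$$o(1)+3^{mH/4}\,2^{-mH/2}=o(1).$$

Averaging gives the same bound for randomized trees. Finally, $mH=\Omega(k\log h)=\Omega(k\log\log n)$. ∎

*Proof of Corollary 2.* Add independent uniform noise from $[0,1/(4k+4)]$ to each number of the hard input. Every weight changes by at most $1/4$, so the witnesses stay the same.

Fix the random choices of the algorithm. For each sequence of sign test outcomes, the output for a query at time $t$ is a rational function of the input. The forms $w_t(u)$ are distinct, so this function is identical to at most one of them. It agrees with each of the others only on a null set. Hence, almost surely, the sign tests of a correct execution determine all witnesses.

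Stop the algorithm after three times its worst-case expected number of sign tests. It still succeeds with probability at least $1/3$. Regard the noise as part of its randomness and apply Theorem 1. ∎

## 4 Counting the Outcomes

Counting each of the $N$ comparisons separately would allow $2^N$ executions of the reference algorithm. We show that there are only $2^{O(k\log\log k)}$.

**Lemma 9.** *Fix a schedule and $N=k\log^{O(1)}k$ pairs $(t_i,S_i)$ of a time and a vertex set. At most $2^{O(k\log\log k)}$ sequences $(u_1,\dots,u_N)$ have the property that, for some real input, each $u_i$ is the unique minimizer of $w_{t_i}$ over $S_i$.*

*Proof.* Associate the linear form $\sum_iw_{t_i}(u_i)$ with each such sequence. On an input that realizes a sequence, its form is strictly smaller than that of any other sequence. So distinct sequences have distinct forms, and it suffices to count the forms.

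We build a small dictionary of linear forms. It contains the at most $2k$ input variables. Next, build a binary tree with $\lambda=\lceil\log n\rceil+1$ levels over a preorder of $T$. At each node, list by time the updates whose vertex belongs to that node. For each nonempty prefix of this list whose length is divisible by $\lambda$, put the sum of its increments in the dictionary. The lists have total length at most $k\lambda$, so the dictionary has at most $3k$ entries.

The interval $u^\downarrow$ is a disjoint union of at most $2\lambda$ nodes. In each of them, the increments up to time $t$ form a prefix. This prefix consists of at most one stored sum and fewer than $\lambda$ single increments. Thus $w_t(u)$ is a sum of at most $2\lambda^2+1$ dictionary entries.

The form of a sequence is determined by how often each entry occurs in it. The number of forms is therefore at most

$$\binom{N(2\lambda^2+1)+3k}{3k}=(\log k)^{O(k)}.\qquad∎$$

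## 5 Matching the Lower Bound

This section proves Theorem 3. We may assume that $k$ is large, since otherwise the reference algorithm suffices.

We simulate the reference algorithm one stage at a time. In each stage, we first estimate most of the differences $\Delta_i$ to a small relative error. We then check the estimates in groups and repair the few groups that fail. The comparisons spent on estimation are charged to the shrinking of one set of candidates, which is shared by all stages.

### 5.1 Profiles

We measure differences on a logarithmic scale by putting $a_i=\operatorname{arsinh}\Delta_i$. Then $|a_i|\le\Lambda$ for a known $\Lambda=O(\log U)$ with $\Lambda\ge1$. For error probability $k^{-c}$, put

$$R=\lceil(c+2)\log k\rceil,\qquad s=\lceil RN/k\rceil.$$

Let $r_0$ be the largest power of two that is at most $s^{-2}$. Let $\eta=pr_0^2/3$, where $p$ is the absolute constant of Lemma 11 below. The numbers $\Lambda$, $s$, $1/r_0$ and $1/\eta$ are poly-logarithmic in $k$.

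The *profile* of an input is the vector $(\lfloor a_i/\eta\rfloor)_{i\le N}$.

**Lemma 10.** *The admissible inputs have at most $2^{O(k\log\log k)}$ profiles.*

*Proof.* By Observation 4(b) and Lemma 9, the reference algorithm has $2^{O(k\log\log k)}$ possible executions. For a fixed execution, the $\Delta_i$ are fixed linear forms in at most $2k$ variables.

The profile is determined by the signs of the affine functions $\Delta_i-\sinh(j\eta)$ for integers $|j|\le\Lambda/\eta+1$. There are $Q=k\log^{O(1)}k$ of these. By the standard bound for hyperplane arrangements [4], they have at most $\sum_{j\le2k}2^j\binom Qj\le(eQ/k)^{2k}$ sign vectors. ∎

The algorithm maintains a set $P$ of candidate profiles. Initially $P$ contains all profiles.

### 5.2 Refuting a Profile

Consider a stage whose predecessors have been simulated correctly, so that its linear forms are known. Index its comparisons by $1,\dots,M$, where $M\ge k\ge r_0^{-2}$. From now on, $a\in\mathbb R^M$ denotes the true vector of this stage.

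The algorithm holds an *estimate* $v\in[-\Lambda,\Lambda]^M$. For $a'\in\mathbb R^M$, define

$$\zeta_i(a')=\frac{\sinh a_i'-\sinh v_i}{\cosh v_i},\qquad g_i(a')=\operatorname{clip}(a_i'-v_i),$$

where clip truncates to $[-1,1]$. Note that $\zeta_i(a)$ is a known affine function of the input. We write $\|g\|_*^2=\frac1M\sum_ig_i^2$ and use $\|\cdot\|$ for the Euclidean norm.

The derivative of $\zeta_i$ is $\cosh a_i'/\cosh v_i$, which lies between $e^{-|a_i'-v_i|}$ and $e^{|a_i'-v_i|}$. This gives two facts:

$$|\zeta_i(a')|\le\sqrt3\,|a_i'-v_i|\quad\text{if }|a_i'-v_i|\le1,\tag{1}$$

$$|\arctan\zeta_i(a)-\arctan\zeta_i(a')|\ge\tfrac1{11}|g_i(a)-g_i(a')|.\tag{2}$$

For (2), the function $\arctan\zeta_i$ is increasing everywhere. Its derivative is at least $1/(4e)>1/11$ on $[v_i-1,v_i+1]$.

A *probe* at radius $r\in[r_0,1]$ is the following random comparison. Put each index into a set $S$ independently with probability $q=1/(2r^2M)$. Draw independent standard Gaussians $\xi_0$ and $\xi_i$ for $i\in S$, and test the sign of

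$$\xi_0+\sum_{i\in S}\xi_i\,\zeta_i(a).\tag{3}$$

A profile confines $a$ to a box of side length $\eta$. Call the lower corner of this box its *representative*. A probe *refutes* the profile if no point of the box would give the observed sign. The true profile is never refuted. A profile with representative $a'$ is *far* if $\|g(a')-g(a)\|_*>r/100$.

**Lemma 11.** *There is an absolute constant $p\in(0,1)$ such that, if $\|g(a)\|_*\le r$, a probe at radius $r$ refutes each far profile with probability at least $p$.*

*Proof.* Let $z$ and $z'$ be the restrictions of $\zeta(a)$ and $\zeta(a')$ to $S$. Given $S$, expression (3) has opposite signs at $a$ and $a'$ with probability $\theta/\pi$, where $\theta$ is the angle between $(1,z)$ and $(1,z')$. We first show that $\theta=\Omega(1)$ with probability $\Omega(1)$. The constants in this part do not depend on $\eta$.

Let $f_i=|g_i(a)-g_i(a')|\le2$, so that $\sum_if_i^2>r^2M/10^4$. Let $G=\{i:|a_i-v_i|>1\}$. Then $|G|\le r^2M$, and hence $q|G|\le1/2$. By (1),

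$$\mathbb E\sum_{i\in S\setminus G}\zeta_i(a)^2\le3/2.\tag{4}$$

The sets $S\cap G$ and $S\setminus G$ are independent. We distinguish two cases.

*Case 1: at least half of $\sum_if_i^2$ comes from outside $G$.* The sum $Y=\sum_{i\in S\setminus G}f_i^2$ has mean $\mu\ge1/(4\cdot10^4)$ and second moment at most $\mu^2+4\mu$. By the Paley–Zygmund inequality, $Y\ge\mu/2$ with probability at least some constant $p_0>0$. By (4), there is a constant $A$ such that the sum in (4) exceeds $A^2$ with probability at most $p_0/2$. Also, $S\cap G$ is empty with probability at least $1/2$.

Using (2), we conclude that with probability at least $p_0/4$,

$$\|z\|\le A\qquad\text{and}\qquad\|z-z'\|\ge\sqrt{\mu/2}\,/11.$$

The unit vector along $(1,z)$ then has first coordinate at least $1/(1+A)$. On the part of the unit ball where the first coordinate is at least $1/(2+2A)$, dividing by this coordinate is a Lipschitz map with a constant that depends only on $A$. So either $\theta\ge1/(2+2A)$ or $\|z-z'\|=O(\theta)$. In both cases $\theta=\Omega(1)$.

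*Case 2: at least half of $\sum_if_i^2$ comes from $G$.* The indices of $G$ with $f_i<1/200$ contribute at most $r^2M/(4\cdot10^4)$. Thus $\Omega(r^2M)$ indices $j\in G$ have $f_j\ge1/200$. For each of them, $\Pr[S\cap G=\{j\}]\ge q/2$. By (4), with probability $\Omega(1)$ we have $S\cap G=\{j\}$ for such an index, while the other coordinates of $z$ have squared norm at most $3$.

Project the unit vectors along $(1,z)$ and $(1,z')$ to the plane of the first coordinate and coordinate $j$. The first projection has length at least $1/2$. The two projections have directions $\arctan z_j$ and $\arctan z_j'$, which differ by at least $1/2200$ by (2). So the projections are at distance $\Omega(1)$, and again $\theta=\Omega(1)$.

Choose $p$ so that, in both cases, the signs at $a$ and $a'$ are opposite with probability at least $2p$. It remains to pass from $a'$ to its box.

We have $\cosh a_i'\le\cosh v_i+|\sinh a_i'-\sinh v_i|$. Within the box, $\zeta_i$ therefore differs from $\zeta_i(a')$ by at most $2\eta(1+|\zeta_i(a')|)$. Put $D=|S|+1$. The vector $(1,z')$ then moves by at most $2\eta\sqrt D$ times its length.

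A uniform unit vector in $\mathbb R^D$ has a given coordinate in $[-t,t]$ with probability at most $t\sqrt D$. So the sign of (3) is constant on the box, except with probability at most

$$2\eta\,\mathbb ED\le3\eta/r^2\le p.$$

The profile is thus refuted with probability at least $p$. ∎

### 5.3 Improving the Estimate

A stage starts with $v=0$ and $r=1$. It maintains the invariant $\|g(a)\|_*\le r$ and repeats the following *phase* until $r=r_0$. The parameter $b$ is chosen in Section 5.5.

1. In one round, make $b$ independent probes at radius $r$, and delete all refuted profiles from $P$. Repeat until some round keeps at least a fraction $2^{-pb/2}$ of the profiles that it started with.
2. Choose a uniformly random profile from $P$. Let $a'$ be its representative, and put $\hat g=g(a')$.
3. If $\|\hat g\|_*\le r/3$, halve $r$. Otherwise make a *move*: replace $v$ by $v+\hat g$, truncated to $[-\Lambda,\Lambda]^M$, and replace $r$ by $\min(1,2r)$.

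A round *fails* if it ends step 1 and step 2 then chooses a far profile.

**Observation 12.** *While the invariant holds, each round fails with probability at most $2^{-pb/2}$.*

Indeed, by Lemma 11 the expected number of far survivors is at most $2^{-pb}|P|$. A round that ends step 1 has at least $2^{-pb/2}|P|$ survivors.

**Lemma 13.** *If no round fails, the invariant holds throughout the stage, and the stage has $O(\log U\log\log k)$ phases.*

*Proof.* Write $g=g(a)$. In each phase $\|\hat g-g\|_*\le r/100$, so halving $r$ preserves the invariant.

Consider a move, and put $t=a_i-v_i$. Truncating $v$ only brings it closer to $a$. Moreover,

$$|\operatorname{clip}(t-\hat g_i)|\le|\operatorname{clip}(t-g_i)|+|\hat g_i-g_i|\le|g_i|+|\hat g_i-g_i|.$$

So the new norm is at most $2r$. It is also at most $1$, and the invariant is preserved.

To count the moves, we use the Huber function: $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise. Its derivative is clip. Since $|a_i-v_i|\le2\Lambda$, the potential $\Phi=\frac1M\sum_i\psi(a_i-v_i)$ satisfies

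$$\|g\|_*^2/2\le\Phi\le2\Lambda\|g\|_*^2.$$

At a move, $\|g\|_*>r/4$. Since clip is $1$-Lipschitz, the move decreases $\Phi$ by at least

$$\frac1M\sum_i\Big(g_i\hat g_i-\frac{\hat g_i^2}2\Big)=\frac{\|g\|_*^2-\|g-\hat g\|_*^2}2\ge\frac{\|g\|_*^2}4\ge\frac\Phi{8\Lambda}.$$

Initially $\Phi\le\Lambda$, and a move requires $\Phi\ge r_0^2/32$. So there are $O(\Lambda\log(\Lambda/r_0))=O(\log U\log\log k)$ moves. The number of halvings exceeds the number of moves by at most $\log(1/r_0)$. ∎

### 5.4 Extracting the Signs

Once $r=r_0$, split the indices into $\lceil M/s\rceil$ groups of size at most $s$. For each group, make $R$ independent checks of

$$\Big|\sum_{i\text{ in the group}}\xi_i\,\zeta_i(a)\Big|\le\frac14,$$

where the $\xi_i$ are now uniform signs. A check takes two comparisons. If a group passes all its checks, accept the sign of $v_i$ as the sign of $\Delta_i$ for each of its indices. Otherwise test each $\Delta_i$ of the group directly.

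**Lemma 14.** *If $\|g(a)\|_*\le r_0$, this takes two rounds and $O(R\lceil M/s\rceil)$ comparisons. All signs are correct, except with probability at most $M2^{-R}$.*

*Proof.* At most $64s^2r_0^2M\le64M/s^2$ indices have $|a_i-v_i|>1/(8s)$. By (1), a group without such an index passes every check. So at most $64M/s$ differences are tested directly.

Suppose that $v_i$ does not have the sign of $\Delta_i$. Since $\Delta_i$ is a nonzero integer,

$$|\zeta_i(a)|\ge\frac{1+|\sinh v_i|}{\cosh v_i}\ge1.$$

Given the other random signs, at most one value of $\xi_i$ passes a check. The group of $i$ therefore passes all checks with probability at most $2^{-R}$. ∎

### 5.5 Comparisons and Rounds

*Proof of Theorem 3.* By Observation 4 and Lemma 13, an execution without errors has at most $F$ phases over all stages, for a fixed $F=O(\log k\log U)$. Set $b=\lceil(k\log\log k)/F\rceil$.

At most $F$ rounds of probes end step 1. Every other round of probes shrinks $P$ by a factor greater than $2^{pb/2}$, and $P$ always contains the true profile. By Lemma 10, there are $O((k\log\log k)/b)=O(F)$ such rounds in total. So the probes take $O(F)$ rounds and $O(Fb)=O(k\log\log k)$ comparisons.

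By Lemma 14, extracting the signs adds two rounds per stage. It adds $O(RN/s+R\log k)=O(k)$ comparisons overall. The signs determine the execution of the reference algorithm, and hence all witnesses.

We stop with an arbitrary output if any of these budgets would be exceeded or if $P$ becomes empty. This happens only after an error. By Observation 12 and Lemma 14, the probability of a first error is at most

$$O(F)\,2^{-pb/2}+N2^{-R}\le k^{-c}$$

for large $k$, because $b\ge k/\log^{O(1)}k$. ∎

## 6 Conclusion

For $n\le k\le n^{O(1)}$ and word-sized integer inputs, the Monte Carlo linear decision tree complexity of finding the witnesses of a batch is $\Theta(k\log\log n)$. This number of comparisons can be achieved in $O(\log^2 n)$ rounds. On real inputs, no arithmetic algorithm executes every batch with linear work.

Our upper bound maintains exponentially many profiles, so it does not reduce the work of the known algorithms. In the same range of $k$, the optimal work of an arithmetic algorithm lies between $\Omega(k\log\log n)$ and $O(k\log n)$. We also leave open whether $O(k\log\log n)$ comparisons suffice deterministically, or for arbitrary real inputs.
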